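# Quadratic Envelope Search for Arbitrary Gradient Moduli: Unconditional Convergence and a Sharp Threshold for the Gradient-Descent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demirci, Sabug, Fasel and Kerrigan proved convergence of the envelope search QULES, with evaluation bounds $\mathcal O(n^2\varepsilon^{-2})$ and $\mathcal O(n^3\varepsilon^{-2})$, under a curvature bound that the algorithm cannot enforce. We give a safeguarded variant that needs no curvature bound. Its leading cost is linear in $n$ for every sample size and frame, and it adapts to any modulus of continuity of the gradient. We also determine when the usual cost, $n$ times the number $T$ of gradient steps, can be beaten. For Lipschitz or Hölder gradients bounded by $G$, and $n\gtrsim\log T$, the method needs
$$
\mathcal O\Big(nT\big/\sqrt{1+(\varepsilon/G)^2\log T}\Big)
$$
evaluations. Conversely, every randomized method needs $\Omega(nT)$ evaluations when $(\varepsilon/G)^2\log T$ is below an absolute constant. Both statements follow from theorems for general moduli.

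## 1 Introduction

Derivative-free methods are compared by the number of function values they need to reach $\|\nabla f(x)\|\le\varepsilon$. For Lipschitz gradients on $\mathbb R^n$, direct search needs $\mathcal O(n^2\varepsilon^{-2})$ values [2]. Random directions [3] and deterministic finite differences [4, 5] reduce this to $\mathcal O(n\varepsilon^{-2})$. For $\nu$-Hölder gradients, first-order methods take $\mathcal O(\varepsilon^{-1-1/\nu})$ steps [6]. The benchmark is therefore $n$ times the number of steps of gradient descent.

Lower bounds for gradient queries are known in high dimension [7] and in fixed dimension [8, 9], and [8] covers Hölder gradients. These bounds carry no factor $n$. For exact function values, Xia and Yuan [10] consider an $L$-Lipschitz gradient bounded by $G$ and an initial gap $D$. They prove the bound $\Omega(nT)$ with $T=\min\{LD,G^2\}/\varepsilon^2$, provided $n\gtrsim T\log T$. They also ask whether linear dependence on $D$ becomes optimal in sufficiently high dimension. Peng, Tang and Jia [11] prove a related deterministic bound.

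Demirci, Sabug, Fasel and Kerrigan [1] proposed QULES, which encloses the sampled values between two quadratics and evaluates their common center. They prove $\|\nabla f(x_k)\|\to0$ for $C^1$ objectives with a compact initial level set. For Lipschitz gradients they obtain $\mathcal O(n^2\varepsilon^{-2})$ evaluations, or $\mathcal O(n^3\varepsilon^{-2})$ for the rotated variant QULES-R. These results assume that the upper curvature returned by the inner solver stays bounded whenever the radius decreases.

We modify the method so that this assumption is unnecessary, and we add pattern moves in the sense of Hooke and Jeeves [12] at all dyadic time scales. Roughly, a pattern move fails only if the path of the iterates bends, and a path of controlled length cannot bend at every scale. The latter principle is familiar from Jones's traveling salesman theorem [13].

**Contributions.**

- We prove full-sequence convergence with no assumption on the envelopes or the sample geometry (Theorem 1).
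- We bound the evaluations for every modulus of continuity, without knowledge of the modulus or of $\varepsilon$ (Theorem 2). The leading term is at most of the benchmark order. It is of smaller order when a square sum $S$, defined in (1), is large.
- When $S$ is small, we show that the benchmark is optimal among randomized methods in dimension $n\gtrsim\log T$ (Theorem 3). For every modulus it is optimal up to a small power and a constant factor in the accuracy (Theorem 4).
- For bounded Lipschitz or Hölder gradients, we locate the threshold at $\log T\asymp G^2/\varepsilon^2$ (Corollary 1). For exact values, this answers the question of [10] in the negative.

## 2 Problem setting and notation

We minimize $f:\mathbb R^n\to\mathbb R$ from a point $x_0$ using exact function values. Norms are Euclidean. A *modulus* is a continuous, concave, nondecreasing function $\varpi$ on $[0,\infty)$ with $\varpi(0)=0$. It is subadditive, and $\varpi(s)/s$ is nonincreasing.

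**Assumption 1.** The function $f$ is $C^1$, $f(x_0)-\inf f\le D$ with $0<D<\infty$, and
$$
\|\nabla f(x)-\nabla f(y)\|\le\varpi(\|x-y\|)
$$
on a convex set containing all evaluated points.

For an accuracy $\varepsilon>0$ and a length $0<r\le D/\varepsilon$, define
$$
T=\frac{D}{\varepsilon r},\qquad
\xi_i=\frac{\varepsilon}{\varepsilon+\varpi(2^ir)},\qquad
S=\sum_{0\le i\le\log_2T}\xi_i^2 .\tag{1}
$$
When $\varpi(r)$ is a small multiple of $\varepsilon$, $T$ is the order of the usual bound on the number of gradient steps. Note that $S\le1+\log_2T$.

Let $\mathcal N=\mathcal N(n,\varpi,D,\varepsilon)$ be the least budget within which some randomized algorithm evaluates a point with $\|\nabla f\|\le\varepsilon$, with probability at least $1/2$, for every $f$ satisfying Assumption 1 on all of $\mathbb R^n$. An unevaluated output can be counted as one more evaluation.

## 3 Safeguarded envelope search

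Some change to [1, Algorithm 1] is needed to remove the curvature assumption. Its inner solver may return the starting point $x_k^+=x_k$. If it always does so, the radii are $\theta_1^k\Delta_0$ with $\theta_1<1$, and geometry repair moves the incumbent by at most $\Delta_0/(1-\theta_1)$ in total. The method then fails on $\|x\|^2/2$ from a distant start.

Fix $\eta\in(0,1]$, $\kappa\in(0,1)$, $\gamma>1$, $\Delta_0>0$ and a positive sequence $h_k\downarrow0$. In place of geometry repair, iteration $k$ spends $n$ evaluations on the forward-difference gradient $g_k$ at $x_k$ with step $h_k$. By the mean value theorem,
$$
\|g_k-\nabla f(x_k)\|\le\sqrt n\,\varpi(h_k).\tag{2}
$$

As in [1], the envelopes are
$$
\underline q(x)=q_0+\tfrac12(x-x^+)^\top A(x-x^+),\qquad
\overline q(x)=q_0+\tfrac12(x-x^+)^\top B(x-x^+).
$$
The matrices may be scalar, or diagonal in any orthogonal frame. With $p=x_k-x^+$, the subproblem at radius $\Delta$ is
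$$
\begin{aligned}
\min\quad&\operatorname{tr}(B-A)\\
\text{s.t.}\quad&\underline q(y)\le f(y)\le\overline q(y)\quad(y\in Y),\qquad \overline q(x_k)=f(x_k),\\
&\|p\|\le\Delta,\qquad 0\preceq A\preceq B,\\
&\kappa\|g_k\|\Delta\le p^\top Bp\le g_k^\top p .
\end{aligned}\tag{3}
$$
The last line is a Cauchy-type condition that replaces the curvature floor of [1]. It implies $\|p\|\ge\kappa\Delta$.

For $g_k\ne0$, the solver starts from
$$
A=0,\qquad B=\frac{\|g_k\|}{\Delta}I,\qquad p=\frac{\Delta g_k}{\|g_k\|},\qquad q_0=f(x_k)-\tfrac12\|g_k\|\Delta .
$$
We let $Y$ consist of the stored samples enclosed by this pair, so (3) is feasible. The rule for storing samples is arbitrary.

A *trial* takes any feasible point of (3) and evaluates $f(x^+)$. It *succeeds* if
$$
f(x_k)-f(x^+)\ge\tfrac\eta2\,p^\top Bp .
$$
If $g_k=0$, every trial is declared a failure.

**Algorithm 1.** Calls of Step are numbered $k=0,1,\dots$, and $x_k$ is the argument of call $k$.

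*Step$(x_k)$:*

1. Compute $g_k$ and make a trial at radius $\Delta_k$.
2. If it succeeds, move up the grid $\{\gamma^i\Delta_0:|i|\le k\}$ until a trial fails or the grid ends. Otherwise move down until a trial succeeds or the grid ends.
3. Let $x_k^+$ and $\Delta_{k+1}$ be the center and radius of the last successful trial. If there is none, set $x_k^+=x_k$ and $\Delta_{k+1}=\Delta_k$. Return $x_k^+$.

*Block$(0,x)$* returns Step$(x)$.

*Block$(i+1,x)$:*

1. Set $x'=\mathrm{Block}(i,x)$. Let $\sigma$ be the sum of $f(x_k)-f(x_k^+)$ over the steps in this call.
2. Evaluate $y=2x'-x$. If $f(x')-f(y)\ge f(x)-f(x')-\sigma/2$, accept this *pattern move* and replace $x'$ by $y$.
3. Set $x''=\mathrm{Block}(i,x')$ and return Step$(x'')$.

The run of Block$(i+1,x_0)$ extends that of Block$(i,x_0)$, so these runs define one infinite sequence. A block of level $i$ has $2^{i+1}-1$ steps, and at most one pattern point is evaluated between consecutive steps. By induction, $0\le\sigma\le f(x)-f(x')$, and no accepted move increases $f$.

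## 4 Theoretical analysis

In this section, $c,C>0$ depend only on $\eta,\kappa,\gamma$. Fix $\varepsilon>0$ and $0<r\le D/\varepsilon$ with $\varpi(r)\le\kappa\varepsilon/8$. Let $k_0$ be the first index with
$$
\sqrt n\,\varpi(h_{k_0})\le\frac{\kappa\varepsilon}{8},\qquad
[r,D/\varepsilon]\subseteq[\gamma^{-k_0}\Delta_0,\gamma^{k_0}\Delta_0].
$$
Call step $k$ *regular* if $k\ge k_0$ and $\|\nabla f(x_k)\|>\varepsilon$. Put $\mu=\eta\kappa/4$.

### 4.1 First-order convergence

**Lemma 1.** *Suppose Assumption 1 holds and step $k$ is regular. Let $\rho\in[r,D/\varepsilon]$ satisfy $\varpi(\rho)\le\kappa\|\nabla f(x_k)\|/8$, as $\rho=r$ does. Then*
$$
\Delta_{k+1}\ge\rho/\gamma,\qquad f(x_k)-f(x_k^+)\ge\mu\varepsilon\Delta_{k+1}.
$$

*Proof.* By (2), $\|g_k\|\ge\|\nabla f(x_k)\|/2$. A trial at radius $\Delta\le\rho$ satisfies
$$
f(x_k)-f(x^+)\ge g_k^\top p-\tfrac\kappa4\|\nabla f(x_k)\|\Delta\ge\tfrac12g_k^\top p\ge\tfrac12p^\top Bp,
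$$
so it succeeds. The grid contains such a radius, so the search finds a success. Either $\Delta_{k+1}$ is the top of the grid, or the trial at $\gamma\Delta_{k+1}$ failed. In both cases $\Delta_{k+1}\ge\rho/\gamma$. The decrease is at least $\frac{\eta\kappa}2\|g_k\|\Delta_{k+1}\ge\mu\varepsilon\Delta_{k+1}$. ∎

**Theorem 1.** *Under Assumption 1, $\|\nabla f(x_k)\|\to0$. In particular, this holds for every $C^1$ function with a compact initial level set.*

*Proof.* Each regular step decreases $f$ by at least $\mu\varepsilon r/\gamma$. Hence there are finitely many regular steps for every $\varepsilon>0$.

Now suppose the level set is compact, with diameter $R$. Successful trials have $\kappa\Delta\le\|p\|\le R$, so no radius exceeds $\max\{\Delta_0,\gamma R/\kappa\}$. All evaluated points therefore lie in a fixed closed ball. On that ball, the continuous map $\nabla f$ has a concave modulus of continuity. ∎

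### 4.2 Lyapunov analysis of pattern moves

Lemma 1 gives a decrease proportional to the number of steps. Each level of pattern moves adds to this rate.

**Lemma 2.** *Suppose Assumption 1 holds and $I\le\lfloor\log_2T\rfloor+1$. A block of level $I$ whose steps are all regular decreases $f$ by at least*
$$
c\,2^I\varepsilon r\Big(\sum_{i<I}\xi_i^2\Big)^{1/2}.
$$

*Proof.* For a step, an accepted pattern move or a sub-block, let $v$ be its displacement and $\delta$ its decrease. Let $\sigma$ be the part of $\delta$ due to steps. With $\tau=\mu\varepsilon/4$, we claim
$$
2\tau\|v\|\le\delta-\sigma/2.\tag{4}
$$
For a step, $\sigma=\delta$ and (4) follows from Lemma 1. The inequality is preserved under concatenation. An accepted pattern move repeats the displacement of the preceding block, and its decrease is at least that block's $\delta-\sigma/2$. This proves (4) by induction.

Define
$$
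V=\sqrt{\delta^2-\tau^2\|v\|^2}.
$$
By (4), $\delta/2\le V\le\delta$. Since $\delta=\|(V,\tau v)\|$, the triangle inequality shows that $V$ is superadditive under concatenation. Put
$$
E_i=\frac{2^i\mu\varepsilon r}{\gamma},\qquad
\lambda_i=\frac{\kappa E_i\xi_i}{64\varepsilon},\qquad
W_0=0,\qquad W_{i+1}^2=4W_i^2+\tfrac12\tau^2\lambda_i^2 .
$$
Then $\lambda_i\le2^ir$ and $\tau\lambda_i\le E_i/64$, and every level-$i$ block has $\sigma\ge E_i$.

We show by induction that every level-$i$ block has $V\ge W_i$. Consider a block of level $i+1$, and mark its two halves by subscripts $1$ and $2$. Set
$$
\alpha=|V_1-V_2|,\qquad \beta=\tau\|v_1-v_2\|.
$$
Factoring $\delta_1^2-\delta_2^2$ and using $V_j\le\delta_j$ and $\tau\|v_j\|\le\delta_j/2$ gives
$$
|\delta_1-\delta_2|\le\alpha+\beta/2.\tag{5}
$$
Also $V_1+V_2\ge2W_i+\alpha$, and $2W_i+E_i/8\ge W_{i+1}$. There are four cases.

*The pattern move is accepted.* Its decrease is at least $\delta_1/2\ge E_i/2$, so $V\ge2W_i+E_i/4$.

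*$\alpha\ge E_i/8$.* Then $V\ge V_1+V_2\ge2W_i+E_i/8$.

*$\|v_1-v_2\|\ge\lambda_i$.* Superadditivity, the parallelogram law and (5) give
$$
\begin{aligned}
V^2&\ge(\delta_1+\delta_2)^2-\tau^2\|v_1+v_2\|^2\\
&=(V_1+V_2)^2+\alpha^2+\beta^2-(\delta_1-\delta_2)^2\\
&\ge4W_i^2+2\alpha^2+\beta^2-\big(2\alpha^2+\tfrac12\beta^2\big)\ \ge\ W_{i+1}^2 .
\end{aligned}
$$

*None of these holds.* Then $|\delta_1-\delta_2|\le E_i/4$ by (5). The rejected point $y$ satisfies
$$
\|y-x''\|=\|v_1-v_2\|<\lambda_i,\qquad
f(y)-f(x'')>\delta_2-\delta_1+\sigma_1/2\ge E_i/4 .
$$
Consequently
$$
\|\nabla f(x'')\|\ge\frac{E_i}{4\lambda_i}-\varpi(\lambda_i)\ge\frac8\kappa\,\varpi(2^ir).
$$
Lemma 1 with $\rho=2^ir$ shows that the final step decreases $f$ by at least $E_i$. Hence $V\ge2W_i+E_i/2$.

This completes the induction. Since $\tau\lambda_i=c\,2^i\varepsilon r\xi_i$, solving the recurrence for $W_I$ proves the lemma. ∎

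### 4.3 Evaluation complexity

**Theorem 2.** *Suppose Assumption 1 holds. Let $\varepsilon>0$ and $0<r\le D/\varepsilon$ satisfy $\varpi(r)\le\kappa\varepsilon/8$, and put $\Sigma=\sqrt{1+S}$. For any stored samples, frames and feasible solutions of (3), Algorithm 1 reaches $\|\nabla f(x_k)\|\le\varepsilon$ within*
$$
C\,\frac{(n+\ln\Sigma)\,T}{\Sigma}+C\,k_0(n+k_0)
$$
*evaluations.*

*Proof.* Suppose the gradients at $x_0,\dots,x_{N-1}$ have norm above $\varepsilon$. We first show
$$
N\le4(k_0+1)+CT/\Sigma.\tag{6}
$$
We may assume $N\ge4(k_0+1)$. Choose $I$ with $2^{I+2}\le N<2^{I+3}$. The second block of level $I$ consists of steps $2^{I+1}-1,\dots,2^{I+2}-3$, all of which are regular. Lemma 1 gives $2^I\le CT$.

Let $I_*=\lfloor\log_2T\rfloor+1$ and $I'=\min\{I,I_*\}$, so that $N\le C2^{I'}$. If $I'\le I_*/2$, then $2^{I'}\le\sqrt{2T}\le CT/\Sigma$. Otherwise $\sum_{i<I'}\xi_i^2\ge S/2$, because $\xi_i$ is nonincreasing. Lemma 2 then gives $2^{I'}\le CT/\sqrt S$. As $S\ge\xi_0^2\ge3/4$, this proves (6).

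Differences and pattern points cost at most $n+1$ evaluations per step. Each step $k\le k_0$ makes at most $2k_0+1$ trials. A later step makes at most $2+|\log_\gamma(\Delta_{k+1}/\Delta_k)|$.

For $k_0<k\le N$, Lemma 1 gives $\Delta_k\ge r/\gamma$, and these radii sum to at most $rT/\mu$. Moreover,
$$
0\le\ln\frac{\gamma\Delta_k}{r}\le\ln\Sigma+\frac{\gamma\Delta_k}{r\Sigma}.
$$
The later steps therefore make at most $CN(1+\ln\Sigma)+CT/\Sigma$ trials. Combine these counts with (6), using $k_0\ln\Sigma\le k_0^2+\ln^2\Sigma$ and $1+\ln^2\Sigma\le CT/\Sigma$. ∎

The first term is always $\mathcal O(nT)$. For $\varpi(s)=Ls^\nu$, it is $\mathcal O_\nu(nDL^{1/\nu}\varepsilon^{-1-1/\nu})$ for small $\varepsilon$. The choice $h_k=2^{-k}$ gives $k_0=\mathcal O(\log(n/\varepsilon))$ when the other constants are fixed. In particular, the leading terms $n^2\varepsilon^{-2}$ and $n^3\varepsilon^{-2}$ of [1] both become $n\varepsilon^{-2}$.

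## 5 Lower bounds

We now construct a descending path that bends unpredictably at every scale. The bends use nearly orthogonal directions, so their speeds add in squares.

Unpredictable paths go back to [14] and were applied to stationarity in [15]. Nested hiding regions appear in [9]. The use of a moving well to reduce function values to linear measurements appears in [10].

In this section $c,C>0$ are absolute, and the auxiliary notation is independent of Sect. 4.

### 5.1 A hidden path

Write points as $(x,t)\in\mathbb R^d\times\mathbb R$ with $d=n-1$, and call $t$ time. Fix $T\ge2$ and a modulus $\omega$ with $\omega(s)=s$ on $[0,1]$. Until Sect. 5.4, assume
$$
\sum_{0\le k\le\log_2T}\omega(2^k)^{-2}\le3.\tag{7}
$$
Let $\Omega(s)=\int_0^s\omega$ and $w=\Omega^{-1}$. Concavity gives $w/(2s)\le w'=1/\omega(w)\le w/s$, and $|w''|\le w/s^2$ almost everywhere. Since $w(1/2)=1$,
$$
\begin{gathered}
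\sqrt\lambda\,w(s)\le w(\lambda s)\le\lambda w(s)\qquad(\lambda\ge1),\\
\sqrt{2s}\le w(s)\le2s,\qquad \frac{w(s)}s\le\frac2{\omega(\sqrt s)}\qquad(s\ge\tfrac12).
\end{gathered}\tag{8}
$$

Set $m=2^{18}$, $P=m^3$ and $M=4800m^4$. An *index* is a multiple $j$ of $P$. Let $\ell_j$ be the largest power of $m$ dividing $j$, with $\ell_0=\infty$. The *age* of $j$ is $s_j=t-j$. For $s_j\ge0$, put
$$
\bar s_j=\min\{s_j,\ell_j/m\},\qquad w_j=w(2+s_j)\ge2 .
$$
Call $j$ *moving* if $0\le s_j\le3\ell_j$, and *alive* if $0\le s_j\le(1+m^{-2})\ell_j$. We repeatedly use the following count.

> (∗) A moving index with age in $[m^k,m^{k+1})$, $k\ge0$, is a multiple of $m^k$. There are at most $m$ such indices. At most one moving index has age below $1$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define $a_j(t)=0$ for $s_j\le1/2$, and otherwise
$$
a_j(t)=M\,\chi(s_j)\,\chi(3-s_j/\ell_j)\;w\!\left(\frac1{1/s_j+m/\ell_j}\right).
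$$
The argument of $w$ lies in $[\bar s_j/2,\bar s_j]$. By the bounds on $w$ and the chain rule, on the support of $a_j$,
$$
a_j\le Mw(\bar s_j)\le Mw_j,\qquad |a_j'|\le C\frac{w(s_j)}{s_j}\le C,\qquad |a_j''|\le\frac C{2+s_j}.\tag{9}
$$
If $j$ is alive and $s_j\ge1$, then $\bar s_j\ge(2+s_j)/(6m)$, so
$$
a_j\ge\tfrac M2w(\bar s_j)\ge400m^3w_j\ge800m^3.\tag{10}
$$

Fix an integer $J\ge1$ with $JP\le T$, and let $\mathcal J=\{-(J-1)P,\dots,-P,0\}$. For $j\in\mathcal J$, draw independent uniform unit vectors $\theta_j\in\mathbb R^d$. Set $\theta_j=0$ for all other indices. The path and its truncations are
$$
z(t)=\sum_i a_i(t)\theta_i,\qquad z_j(t)=\sum_{i\le j}a_i(t)\theta_i .
$$
Write $\rho=\|x-z(t)\|$. The objective is built from the following *pieces*: the *core* $u_*=1+\rho^2$ and, for each alive $j$,
$$
u_j=\phi_j^2+4\big(\|x-z_j(t)\|-a_j/4\big)_+^2,\qquad
\phi_j=w_j\Big(1+M\chi\big(m^2(s_j/\ell_j-1)\big)\Big).
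$$
We will take a smoothed minimum of the pieces. The piece $u_j$ is flat in $x$ near $z_j(t)$ and involves no later direction, so it masks the younger pieces.

**Lemma 3.** *At every time $t$:*

*(a) If $j$ is alive, then $\sum_{i>j}a_i\le\frac{14}{512}a_j$. In particular, $\|z-z_j\|\le a_j/32$.*

*(b) For every $y\ge2$, some alive $j$ has $\phi_j=w_j$ and $y\le s_j\le4m^3y-2$.*

*Proof.* (a) If the sum is nonzero, then $s_j\ge P$ and (10) applies. Consider $i>j$ with $a_i\ne0$.

If $\ell_i<\ell_j$, then $\ell_i$ divides $i-j$, so $\ell_i\le\bar s_j$. By (8),
$$
a_i\le Mw(\ell_i/m)\le M\sqrt{\ell_i/(m\bar s_j)}\,w(\bar s_j).
$$
At most three such indices share a value of $\ell_i$. Their total is at most $6Mw(\bar s_j)/\sqrt m$.

If $\ell_i\ge\ell_j$, then $i=j+\ell_j$ and $s_i\le\bar s_j/m$. Thus $a_i\le Mw(\bar s_j)/\sqrt m$. Adding the two bounds and using (10) proves (a).

(b) Let $\ell$ be the power of $m$ in $[2m^2y,2m^3y)$; it is at least $P$. Take the last multiple $j$ of $\ell$ with $j\le t-\ell/(2m^2)$. Then $\ell_j\ge\ell$ and
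$$
\frac{\ell}{2m^2}\le s_j<\ell+\frac{\ell}{2m^2},
$$
which gives every assertion. ∎

Since $u_j\ge2(2+s_j)$, there is a smallest piece $u_{\min}$. Call a piece *relevant* at $(x,t)$ if its value is at most $3u_{\min}$.

**Lemma 4.** *(a) If the core is relevant, then $\rho\le30m^3$. If $u_j$ is relevant, then $\sqrt{u_j}\le Mw_j$, and $t$ is interior to the lifetime of $j$. At most $C$ pieces are relevant at any point.*

*(b) Let $j$ be alive with $s_j\ge1$. If the core or some $u_i$ with $i\ge j$ is relevant, then $\|x-z_j(t)\|\le\frac5{12}a_j$.*

*Proof.* Choose $y\ge2$ with $w(y)=\max\{w(2),\rho/(50m^3)\}$, and let $l$ be the index from Lemma 3(b). By (10), $\rho\le a_l/8$, so $\|x-z_l\|\le a_l/4$. Thus
$$
\sqrt{u_{\min}}\le w_l\le4m^3w(y)\le\max\{16m^3,\,0.08\rho\}.
$$
Every relevant piece $u$ therefore has $\sqrt u\le\max\{30m^3,\rho/7\}$.

For the core, this forces $\rho\le30m^3$. For $u_i$, Lemma 3(a) gives $\sqrt{u_i}\ge2(\rho-9a_i/32)$, and hence
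$$
\rho\le a_i/3+30m^3,\qquad \sqrt{u_i}\le35m^3+a_i/21\le Mw_i.\tag{11}
$$
At the end of its lifetime $\sqrt{u_i}\ge(1+M)w_i$, and at the start $u_i\ge4u_*$. So $u_i$ is relevant at neither time.

Relevant indices satisfy $\sqrt{u_{\min}}/M\le w_i\le\sqrt{3u_{\min}}$. By (8), their values of $2+s_i$ differ by a bounded factor, and (∗) bounds their number. This proves (a).

In (b), Lemma 3(a) gives $a_i\le a_j$. Whether the relevant piece is the core or $u_i$, we obtain from (10) and (11) that
$$
\|x-z_j\|\le a_j/3+30m^3+a_j/32\le\tfrac5{12}a_j. \qquad ∎
$$

### 5.2 Smoothness and stationary points

Define $U(x,t)$ by
$$
\sum_{\text{pieces }u}(2-u/U)_+^3=1.\tag{12}
$$
There is a unique solution, and it lies in $(u_{\min}/2,u_{\min}]$. Pieces of value at least $2u_{\min}$ do not contribute. By Lemma 4(a) and continuity, $U$ is determined near each point by the pieces relevant at that point.

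Let $\zeta(0)=0$ and $\zeta'(t)=\max\{-1,\min\{1,2-t\}\}$. Put
$$
F=4M\,\Omega(\sqrt U)-\zeta(t),\qquad Z=\{(x,t):1\le t\le3,\ \rho\le1/2\}.
$$
Since $z(-JP)=0$, we have $F(0,-JP)-\inf F\le JP+C$.

Let $\mathcal E$ be the event that, at every time, the matrix whose columns are the $\theta_j$ with $j\in\mathcal J$ moving has norm at most $6$. We claim that
$$
\Pr(\mathcal E)\ge3/4\qquad\text{if }d\ge C\log T.\tag{13}
$$
A nonzero moving index in $\mathcal J$ has age at most $3T$. By (∗), each matrix has at most $C\log T\le d$ columns, and at most $5J$ matrices occur. Write each column as a normalized standard Gaussian vector. A standard Gaussian matrix with $d$ rows and at most $d$ columns has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ [16, Theorem II.13]. A column has norm below $\sqrt d/2$ with probability at most $e^{-cd}$. A union bound proves (13).

**Lemma 5.** *There are absolute constants $0<c_1\le1\le C_1$ such that, on $\mathcal E$, the gradient of $F$ has modulus $C_1\omega$ and $\|\nabla F\|>c_1$ outside $Z$.*

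*Proof.* By (∗) and (7)–(9), with the index $0$ counted separately,
$$
\sum_{j\in\mathcal J}(a_j')^2\le C+C\sum_{0\le k\le\log_m(3T)}\omega(2^k)^{-2}\le C .
$$
Using $\mathcal E$ for first derivatives, and (∗) with (9) for second derivatives, we get for alive $j$
$$
\|z'\|,\ \|z_j'\|,\ \|z''\|\le C,\qquad \|z_j''\|\le\frac C{2+s_j}.\tag{14}
$$
Also $|\phi_j'|\le C$ and $|\phi_j''|\le C/(2+s_j)$.

*Smoothness.* On $a\ge0$, the function $(y,a)\mapsto(\|y\|-a)_+^2$ has a $C$-Lipschitz gradient of norm at most $3(\|y\|-a)_+$. A relevant $u_j$ satisfies $\sqrt{u_j}\le C(2+s_j)$, and a relevant core is bounded. The chain rule therefore gives
$$
\|\nabla u\|\le C\sqrt u,\qquad \|\nabla^2u\|\le C\quad\text{a.e.}
$$
near any point where the piece $u$ is relevant.

By the implicit function theorem, (12) defines $U$ as a $C^2$ function of finitely many positive arguments, homogeneous of degree one. There are at most $C$ relevant pieces, with ratios at most $3$. By homogeneity and compactness, the second derivatives of this function are at most $C/U$. Its first derivatives are
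$$
\frac{\partial U}{\partial u}=\frac{(2-u/U)_+^2}{\sum_{u'}(u'/U)(2-u'/U)_+^2}.\tag{15}
$$
They are nonnegative, and their sum lies in $[1/2,1]$. Hence $\|\nabla U\|\le C\sqrt U$, and $\nabla U$ is globally $C$-Lipschitz.

Put $R=\sqrt U$, so that $\|\nabla R\|\le C$. For points $y,y'$ at distance $s$, the identity $\nabla R=\nabla U/(2R)$ gives
$$
\|\nabla R(y)-\nabla R(y')\|\le C\min\{1,s/R(y)\}.
$$
The gradient $\omega(R)\nabla R$ of $\Omega(R)$ thus changes by at most
$$
C\omega(Cs)+C\omega(R(y))\min\{1,s/R(y)\}\le C\omega(s).
$$
The function $\zeta'$ has modulus at most $2\omega$, which proves the first assertion.

*Gradient norm.* If $\rho\le1/2$, then $u_*\le5/4$ and all $u_j\ge4$, so $U=u_*$ nearby. The derivative of $F$ along $(z'(t),1)$ is then $-\zeta'(t)$. This has absolute value $1$ outside $Z$.

If $\rho>1/2$, let $e=(x-z)/\rho$. Write $\partial$ for the derivative along $(K_0e,1)$, where $K_0$ is a large absolute constant. By (14), $\partial u_*\ge2$. Where $\|x-z_j\|>a_j/4$, Lemma 3(a) shows that the cosine between $e$ and $x-z_j$ is at least $7/9$. So the second term of $u_j$ has nonnegative derivative, and
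$$
\partial u_j\ge2\phi_j\phi_j'\ge2w_j/\omega(w_j).
$$

Lemma 4(a) gives $R\le Mw_j$ when $u_j$ is relevant, and $R\le M$ when the core is relevant. Since $s/\omega(s)$ is nondecreasing, every relevant piece satisfies $\partial u\ge2R/(M\omega(R))$. By (15), $\partial\,\Omega(R)\ge1/(2M)$, and hence $\partial F\ge1$.

In both cases the direction has bounded length, which proves the second assertion. ∎

### 5.3 Optimality of the gradient-descent rate

Lemmas 3 and 4 hold for all values of the directions. We can therefore analyze an algorithm without conditioning on $\mathcal E$.

**Lemma 6.** *Let $d\ge2$ and $q=\lfloor d/2\rfloor$. An algorithm making $Jq$ evaluations of $F$ evaluates a point of $Z$ with probability at most $Jd\,(3/4)^{d/4}$.*

*Proof.* Fix the algorithm's random seed. Split its evaluations into epochs of length $q$, labeled by $j\in\mathcal J$ in increasing order. Consider a simulated run in which a query $(x,t)$ in epoch $j$ is answered as follows.

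- If $t<j+1$, return $F(x,t)$.
- If $t\ge j+1$, return the value obtained by keeping only the pieces $u_i$ with $i<j$ in (12).

Each answer is determined by the earlier directions and the single inner product $\langle x-z_{j-P}(t),\theta_j\rangle$.

For $t\ge j+1$, let $i$ be the oldest alive index with $i\ge j$. The last index at or before $t-1$ is alive, so $i$ exists and $s_i\ge1$. The index $0$ never dies, so $i\in\mathcal J$. Call the query *bad* if
$$
\|x-z_i(t)\|\le\tfrac5{12}a_i(t).
$$
By Lemma 4(b), a query that is not bad receives the true value. Every query in $Z$ is bad, because $t\ge1$ there and the core is relevant. It suffices to bound the probability of a bad query in the simulated run.

For a bad query, the projection of $\theta_i$ on the line spanned by $x-z_{i-P}(t)$ has squared length at least $3/4$. For a fixed subspace of dimension at most $q$, such a projection has probability at most
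$$
\mathbb E\,e^{(X-3X')/6}=(3/2)^{q/2}\,2^{-(d-q)/2}\le(3/4)^{d/4}.\tag{16}
$$
Here $X$ and $X'$ are independent chi-squared variables with $q$ and $d-q$ degrees of freedom.

If $i>j$, the choice of $i$ and the line depend only on directions preceding $\theta_i$. So (16) applies to each query.

For $i=j$, orthonormalize the vectors $x-z_{j-P}(t)$ of the epoch in order, padding when they are dependent. Given the previous inner products, the remaining component of $\theta_j$ is uniform on a sphere in the orthogonal complement. The $q$ inner products therefore have the law of $q$ fixed coordinates of $\theta_j$. So (16) bounds this case for the whole epoch.

The total probability is at most $J(q+1)(3/4)^{d/4}$. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\varpi$ be any modulus, and let $T,S$ be given by (1) for some $r$. If $S\le c$, $T\ge C$ and $n\ge C\log T$, then*
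$$
\mathcal N\ge c\,nT .
$$

*Proof.* Put $K=C_1/c_1$ and
$$
\omega(s)=\min\{s,\ \varpi(rs)/(K\varepsilon)\}.
$$
If $S\le1/(4K^2)$, then $\varepsilon/\varpi(2^ir)\le2\xi_i\le1/K$ for every term of $S$. Thus $\omega(s)=s$ on $[0,1]$, and the sum in (7) is at most $4/3+4K^2S\le3$.

Take $J=\lfloor c_1T/(2P)\rfloor$ and
$$
f(y)=\frac{\varepsilon r}{c_1}\,F\Big((0,-JP)+\frac{y-x_0}{r}\Big).
$$
For large $T$, the gap of $f$ is at most $D$. On $\mathcal E$, its gradient has modulus $\varpi$, and all its $\varepsilon$-stationary points correspond to points of $Z$.

For $n\ge C\log T$, the probability in Lemma 6 is at most $1/4$. By (13), the success probability conditional on $\mathcal E$ is at most $1/3$. Hence some admissible $f$ defeats the budget $J\lfloor(n-1)/2\rfloor\ge cnT$. ∎

**Corollary 1.** *Let $\varpi(s)=\min\{Ls^\nu,G\}$, where $0<\nu\le1$ and $\varepsilon\le G\le\infty$. Put*
$$
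T_\nu=DL^{1/\nu}\varepsilon^{-1-1/\nu},\qquad \Lambda=(\varepsilon/G)^2\ln T_\nu .
$$
*Suppose $T_\nu\ge C_\nu$ and $n\ge C_\nu\log T_\nu$. Then*
$$
\mathcal N\le C_\nu\frac{nT_\nu}{\sqrt{1+\Lambda}},\qquad\text{and}\qquad
\mathcal N\ge c_\nu\,nT_\nu\quad\text{if }\Lambda\le c .
$$

*Proof.* For the upper bound, take $r=(\kappa\varepsilon/(8L))^{1/\nu}$. Then $T\asymp_\nu T_\nu$, $T\ge T_\nu$ and $\xi_i\ge\varepsilon/(2G)$, so $S\ge\Lambda/4$. With $\Delta_0=r$ and $h_0$ small, $k_0\le C\log T$. The terms involving $k_0$ and $\ln\Sigma$ in Theorem 2 are then $\mathcal O_\nu(nT/\Sigma)$.

For the lower bound, take $r=(K_\nu\varepsilon/L)^{1/\nu}$ with $K_\nu\ge1$. Then $\xi_i^2\le K_\nu^{-2}4^{-\nu i}+\varepsilon^2/G^2$, so
$$
S\le\frac{K_\nu^{-2}}{1-4^{-\nu}}+3\Lambda .
$$
Theorem 3 applies once $K_\nu$ is large enough. ∎

Here $G$ is a gradient bound up to a factor of two. A function bounded below has $\inf\|\nabla f\|=0$, so $\varpi\le G$ implies $\|\nabla f\|\le G$. Conversely, gradients bounded by $G$ differ by at most $2G$.

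For $\nu=1$, the corollary extends the linear range of the exact-value bound of [10] from $T_1\le G^2/\varepsilon^2$ to $T_1\le\exp(cG^2/\varepsilon^2)$. It also shows that the order of this exponent is sharp. For fixed $L,G,\varepsilon$, Theorem 2 gives $\mathcal N/(nD)\to0$ as $D\to\infty$, uniformly in $n$.

### 5.4 Extension beyond the threshold

When (7) fails, the speed of the path can still be kept bounded by letting groups of scales move in turn.

**Theorem 4.** *Let $\varpi(s)=\min\{Ls,G\}$ with $C\varepsilon\le G<\infty$. If $T_1=LD/\varepsilon^2\ge C$ and $n\ge C\log T_1$, then*
$$
\mathcal N\ge c\,n\,T_1^{\,1-C\varepsilon^2/G^2}.
$$

*Proof.* We modify the construction for $\omega(s)=\min\{s,H\}$ with $H\ge1$. Put $\Gamma=\lceil H^2\rceil+3$ and $\Pi_p=m^{p\Gamma}$ for $p\ge1$. Let
$$
\mathcal L=\{j\in\mathcal J:\ j/\Pi_p\in[-\tfrac14,0]+\mathbb Z\ \text{ for all }p\ge1\}.
$$
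An index of $\mathcal J$ lies in $\mathcal L$ if every base-$m$ digit of $-j$ in a position $p\Gamma-1$ is below $m/4$. Counting below the largest power of $m$ not exceeding $JP$ gives
$$
|\mathcal L|\ge(J/m)\,T^{-1/\Gamma}.\tag{17}
$$

*The new path.* Fix a smooth nonnegative $1$-periodic function $\beta$ with mean one, supported in $[1/4,1/2]+\mathbb Z$. For integers $k\le\Gamma$, let $\pi_k=m^{k-1}$. For $k>\Gamma$, let $\pi_k$ be the largest $\Pi_p\le m^{k-1}$. Define $\psi(s)=s$ for $s\le0$, and
$$
\psi(m^k)=m^k,\qquad \psi'(s)=\beta(s/\pi_k)\quad\text{on }[m^k,m^{k+1}].
$$
Then $\psi$ is nondecreasing. On $(0,\infty)$ it is smooth, with $|\psi(s)-s|\le s/m$.

In the definitions of $z$ and $z_j$ only, replace $a_i$ by
$$
b_i(t)=a_i\big(i+\psi(s_i)\big)\,\chi\!\left(\frac{16m^3\psi(s_i)}{\operatorname{dist}(i,\mathcal L)}\right),
$$
where the last factor is $1$ for $i\in\mathcal L$. The function $b_i$ vanishes unless $0<s_i<3\ell_i$, and there $b_i\le(1+1/m)Mw(\bar s_i)$. The proof of Lemma 3(a) still gives $\|z-z_j\|\le a_j/32$. Hence Lemma 4 remains valid.

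*Speed.* We have $|b_i'|\le Cw(s_i)/s_i$. Given $t$, let $p$ be the largest integer with $t/\Pi_p\in[1/4,1/2]+\mathbb Z$, or $p=0$ if there is none.

By (∗), a moving index with age in $[m^k,m^{k+1})$ has $\psi'(s_i)=\beta(t/\pi_k)$. This vanishes for $k>(p+1)\Gamma$. If $p\ge1$, then $\operatorname{dist}(t,\mathcal L)\ge\Pi_p/4$, so $b_i$ vanishes near $t$ when $s_i<\Pi_p/m^4$.

At most $\Gamma+5$ values of $k\ge0$ remain, and each contributes at most $C(4^{-k}+H^{-2})$ to $\sum_i(b_i')^2$. The sum is bounded, so the first-derivative bounds in (14) hold on $\mathcal E$. The gradient lower bound in Lemma 5 follows as before.

*Smoothness.* The bound for $|b_i''|$ is that in (9), with an extra term $C/(H\pi_k)$ when $k>\Gamma$. These extra terms sum to at most $C\sum_{p\ge1}\Gamma/(H\Pi_p)\le C/H$. The chain-rule calculation in Lemma 5 now gives
$$
\|\nabla^2U\|\le C+CR/H,\qquad \|\nabla R\|\le C,\qquad \|\nabla^2R\|\le C/R+C/H .
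$$
Since $\omega(R)=\min\{R,H\}$, the function $F$ has Hessian bounded by $C$ almost everywhere and gradient bounded by $CH$. So $\nabla F$ has modulus $C\omega$, and Lemma 5 holds with new absolute constants.

*Evaluations.* In Lemma 6, use epochs only for $j\in\mathcal L$. For $t\ge j+1$, let $i\ge j$ again be the oldest alive index. Then $t-j\le8m^3s_i$. This follows from $s_i\ge1$ if $t-j<8m^3$, and otherwise from Lemma 3(b) with $y=(t-j)/(4m^3)$.

Since $\operatorname{dist}(i,\mathcal L)\le t-j$, the last factor in $b_i$ equals $1$. Also $1\le\psi(s_i)\le2\ell_i$, so $b_i\ge(1-1/m)a_i$. A bad query therefore has $\|x-z_i\|\le b_i/2$, and the projection argument applies unchanged to $|\mathcal L|\lfloor d/2\rfloor$ evaluations.

Finally, rescale as in Theorem 3, with $r=K\varepsilon/L$, $H=G/(K\varepsilon)$ and $T=T_1/K$. The result follows from (17) and $1/\Gamma\le K^2\varepsilon^2/G^2$. ∎

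Every modulus dominates $\min\{\varpi(r)s/r,\varpi(r)\}$. So if $\varpi(r)=\lambda\varepsilon$ with $\lambda\ge C$, Theorem 4 gives
$$
\mathcal N\ge c\,n\,T^{1-C/\lambda^2}\qquad\text{for }n\ge C\log(\lambda T),
$$
with no condition on $S$.

## 6 Conclusions

With a Cauchy-type constraint and a radius search, envelope search converges without a curvature assumption, and its leading cost is linear in the dimension. With pattern moves, it beats the gradient-descent rate by an unbounded factor as $S$ grows. When $S$ is small and $n\gtrsim\log T$, no method can do so.

The upper bounds concern the modified algorithm and exact function values. The method spends $n$ evaluations on differences at every step, and we have not tested it numerically. The gain proved for pattern moves is at most of order $\sqrt{\log T}$, and the constants in the lower bounds are very small. Beyond the threshold, the exact rate lies between the bounds of Theorems 2 and 4 and remains open.
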